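# HOW WELL CAN THE NUMBER OF BINS BE CHOSEN? MINIMAX REGRET IN PARTITION-BASED SOBOL' INDEX ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines, up to a factor $\sqrt{\log n}$, how closely a data-driven number of bins can match the best fixed number for the partition-based estimator of a first-order Sobol' index. We consider a uniform input, equal-width bins, and a bounded output with three Lipschitz conditional moments and residual variance bounded away from zero. With $n$ observations, every selection rule has worst-case excess mean squared error (MSE) of order at least $n^{-31/20}(\log n)^{-1/2}$. An explicit randomized rule achieves $O(n^{-31/20})$, whereas the best deterministic rule achieves $n^{-4/3}$. A standard bias-corrected estimator has excess MSE $O(n^{-8/5})$. Hence, in the worst case, no method of choosing the number of bins can replace bias correction.

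## 1 INTRODUCTION

Partition-based methods estimate Sobol' indices from an existing dataset by grouping the observations according to the value of one input (Plischke et al. 2013; Zhai et al. 2014; Borgonovo et al. 2016). Their accuracy depends on the number of bins $H$. Zhang and Chen (2025) showed that the bias is a difference of two nonnegative terms. They derived an MSE bound whose squared-bias part has order $n^{-4/3}$ when $H\asymp n^{1/3}$. They also proposed a bootstrap rule for choosing $H$ and compared it numerically with the model-dependent value $H^*$ that minimizes the MSE. This benchmark is demanding, because $H^*$ can make the two bias terms nearly cancel.

Existing theory does not say how closely the benchmark can be approached. Efficiency results for Sobol' indices concern the leading $n^{-1}$ term of the risk (Da Veiga and Gamboa 2013; Klein and Rochet 2024). Portone et al. (2025) derived limit laws for a fixed partition. Jones and Sheather (1991) used the same kind of bias cancellation for quadratic density functionals, and Hall and Marron (1987) established limits on bandwidth selection in density estimation. We know of no earlier lower bound for the selection of $H$, and of no rule proved to improve on the order $n^{-4/3}$ under Lipschitz smoothness.

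We define the *regret* of an estimator as its MSE minus the MSE attained with $H^*$. For a uniform input and a bounded output with three Lipschitz conditional moments and residual variance bounded below, we prove the following.

| Procedures allowed | Order of the smallest worst-case regret |
|---|---|
| Deterministic $H$ | $n^{-4/3}$ |
| Data-driven $H$, possibly randomized | between $n^{-31/20}(\log n)^{-1/2}$ and $n^{-31/20}$ |
| Arbitrary estimators | $n^{-8/5}$ |

The middle row is the main result. Its lower bound comes from a Lipschitz regression function for which the bias, as a function of $H$, jumps over an interval around zero of length nearly $n^{-3/4}$. A selection rule must choose one side of this gap, and the data cannot reveal which side is better.

Several ingredients come from earlier work. Undetectable perturbations with random signs, and the associated scale $n^{-4/5}$, are classical (Ingster 1987; Bickel and Ritov 1988). A near tie between two candidates is the usual reason why selection is inferior to aggregation (Juditsky et al. 2008). Our gap adapts a step-function example of Green and Konyagin (2009), who studied approximate intermediate value theorems for functions with summable Fourier coefficients. Our selection rule uses exponential weights (see, e.g., Leung and Barron 2006).

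Section 2 defines the estimators and the regret. Section 3 analyzes the benchmark and presents the lower bounds. Section 4 gives the nearly optimal rule, and Section 5 concludes. The appendices contain the proofs.

## 2 PARTITION-BASED ESTIMATION AND THE REGRET OF BIN SELECTION

Let $X\in[0,1]$ be one input of a computational model with output $Y$. Write $m(x)=\mathbb E(Y\mid X=x)$, $\mu=\mathbb EY$, $V=\operatorname{Var}(Y)$, $\varepsilon=Y-m(X)$, and $\sigma^2=\mathbb E\varepsilon^2$. The first-order Sobol' index is
$$S=\operatorname{Var}(m(X))/V=1-\sigma^2/V .$$

The data are $n$ independent copies $Z_i=(X_i,Y_i)$ of $(X,Y)$. Divide $[0,1]$ into $H$ intervals $B_1,\dots,B_H$ of equal length. Let $n_k$ and $\bar Y_k$ be the count and the mean output in $B_k$. The estimator of Zhang and Chen (2025) can be written as
$$\widehat S_H=1-\frac{Q_H}{\widehat V},\qquad Q_H=\frac1n\sum_{k=1}^H\sum_{i:X_i\in B_k}(Y_i-\bar Y_k)^2,\qquad \widehat V=\frac1n\sum_{i=1}^n(Y_i-\bar Y)^2. \tag{1}$$
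As in their algorithm, $H$ ranges over $\mathcal I=\{2,\dots,\lfloor n/2\rfloor\}$. A *selector* $\widehat H$ is an $\mathcal I$-valued function of the data and of independent auxiliary randomness. Bootstrap and cross-validation rules are examples. The regret of an estimator $T$ of $S$ is
$$\operatorname{Reg}(T)=\operatorname{MSE}(T)-\min_{H\in\mathcal I}\operatorname{MSE}(\widehat S_H).$$

We also need a bias-corrected estimator. Put $K=\lceil n^{2/5}\rceil$ and $\tau=n^{-4/5}$. Using $K$ bins, define
$$\widetilde S=1-\frac{\widetilde Q}{\widehat V},\qquad \widetilde Q=\frac1n\sum_{k:n_k\ge2}\frac{n_k}{n_k-1}\sum_{i:X_i\in B_k}(Y_i-\bar Y_k)^2. \tag{2}$$
Apart from the normalization of $\widehat V$, this is the form used by Portone et al. (2025). Both estimators are set to zero if $\widehat V=0$. Thus $\widehat S_H\in[0,1]$ and $\widetilde S\in[-1,1]$.

## 3 THEORETICAL LIMITS OF BIN SELECTION

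Fix $L>0$ and $v\in(0,1)$. Let $\mathcal P$ be the class of laws of $(X,Y)$ satisfying the following assumptions.

**Assumption 1** The input $X$ is uniform on $[0,1]$.

**Assumption 2** We have $|Y|\le1$ and $\sigma^2\ge v$.

**Assumption 3** The functions $x\mapsto\mathbb E(Y^j\mid X=x)$, $j=1,2,3$, are $L$-Lipschitz.

These assumptions are stronger than those of Zhang and Chen (2025), so our lower bounds also apply in their setting. Their two test functions satisfy the assumptions after rescaling, for suitable $L$ and $v$.

Throughout, $n$ exceeds a threshold depending on $L$ and $v$. The constants in $O(\cdot)$, $\lesssim$, and $\asymp$ depend only on $L$, $v$, and the order of any moment involved.

For a function $g$ on $[0,1]$, let $g_H$ be the step function formed by its averages over the $H$ bins. Put $e_H=\|m-m_H\|_2$ and
$$a_H=\frac Hn\Big\{1-\Big(1-\frac1H\Big)^n\Big\}\in\Big[\frac H{2n},\frac Hn\Big].$$
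Given the counts, the $k$th sum of squares in (1) has mean $(n_k-1)_+\operatorname{Var}(Y\mid X\in B_k)$. Therefore $\mathbb EQ_H=(1-a_H)(\sigma^2+e_H^2)$, and
$$b_H:=\sigma^2-\mathbb EQ_H=a_H\sigma^2-(1-a_H)e_H^2. \tag{3}$$
This is the bias studied in Proposition 1 of Zhang and Chen (2025). Our first result shows that it governs the dependence of the MSE on $H$.

**Proposition 1** Uniformly over $\mathcal P$ and $H\in\mathcal I$,
$$\operatorname{MSE}(\widehat S_H)=\operatorname{MSE}(\widetilde S)+\{1+O(n^{-1/3})\}\frac{b_H^2}{V^2}+O(\tau|b_H|+\tau^2).$$

The proof is in Appendix A.2. Balancing the two terms of (3) gives $|b_H|\lesssim n^{-2/3}$. It is not evident that a smaller bias is always available, because the partitions are not nested and $e_H$ can oscillate with $H$. The next result, proved in Appendix A.3, shows that it is.

**Proposition 2** Uniformly over $\mathcal P$, we have $b_*:=\min_{H\in\mathcal I}|b_H|\lesssim n^{-3/4}$.

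**Corollary 1** Uniformly over $\mathcal P$,
$$\min_{H\in\mathcal I}\operatorname{MSE}(\widehat S_H)=\operatorname{MSE}(\widetilde S)+b_*^2/V^2+O(\tau b_*+\tau^2). \tag{4}$$
Moreover,
$$\sup_{\mathcal P}\operatorname{Reg}(\widetilde S)\lesssim n^{-8/5},\qquad \min_{H\in\mathcal I}\ \sup_{\mathcal P}\operatorname{Reg}(\widehat S_H)\asymp n^{-4/3}.$$

The proof is in Appendix A.4. For the lower bounds, let $P_m$ denote the law with uniform $X$ and
$$\mathbb P(Y=\pm1\mid X=x)=\{1\pm m(x)\}/2.$$
It arises from the model $Y=\operatorname{sign}\{1+m(X)-2X'\}$ with a second, independent uniform input $X'$. It belongs to $\mathcal P$ if $m$ is $L$-Lipschitz, $|m|\le1$, and $\|m\|_2^2\le1-v$. For the small functions $m$ used below, $S$ is close to $\|m\|_2^2$, and for the relevant $H$ the estimator $\widehat S_H$ is close to
$$\nu_H(m):=H/n+\|m_H\|_2^2 .$$
We construct a function for which these values leave a gap around the index.

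**Proposition 3** For each $\delta\in[0,\tau]$ there are a half-integer $J\asymp n^{1/4}(\log n)^{1/2}$, a number $\gamma\asymp n^{-3/4}(\log n)^{-1/2}$, and an $L$-Lipschitz function $m^\circ$ such that
$$\max_{2\le H<J}\nu_H(m^\circ)=\|m^\circ\|_2^2+\frac\delta2-\gamma,\qquad \min_{H>J}\nu_H(m^\circ)=\|m^\circ\|_2^2+\frac\delta2+\gamma. \tag{5}$$
The function vanishes on $[1/2,1]$ and satisfies $|m^\circ|\le1$, $|\int m^\circ|\le n^{-1/2}$, and $\|m^\circ\|_2^2\asymp J/n$.

The construction, given in Appendix A.5, is a sine wave whose squared amplitude decays like $1/x$. Its interference with the bin boundaries raises the estimate for every $H$ slightly above $J$ and lowers it for every $H$ slightly below $J$. It also shows that the exponent in Proposition 2 is sharp.

**Theorem 1** Every selector $\widehat H$ satisfies
$$\sup_{\mathcal P}\operatorname{Reg}(\widehat S_{\widehat H})\gtrsim n^{-31/20}(\log n)^{-1/2}.$$

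The proof is in Appendix A.6, and it also covers selectors that observe the second input. An undetectable perturbation moves $S$ by $\delta\asymp n^{-4/5}$ across the midpoint of the gap. Choosing the wrong side then costs
$$(\gamma+\delta/2)^2-(\gamma-\delta/2)^2=2\gamma\delta,$$
which explains the exponent $31/20=3/4+4/5$. By Corollary 1, the worst-case regret of every selector exceeds that of $\widetilde S$ by a factor of order at least $n^{1/20}/\sqrt{\log n}$.

The same perturbation shows that the bound for $\widetilde S$ is sharp, and that no procedure stays within a constant multiple of the benchmark.

**Proposition 4** For every estimator $T$ there is a law in $\mathcal P$ under which $\operatorname{MSE}(T)\gtrsim n^{-8/5}$ and $\min_{H\in\mathcal I}\operatorname{MSE}(\widehat S_H)\lesssim n^{-9/5}$.

## 4 A NEARLY OPTIMAL DATA-DRIVEN CHOICE OF THE NUMBER OF BINS

Proposition 3 shows that $b_H$ need not follow a smooth curve in $H$. We therefore estimate it separately for each $H$ by
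$$d_H:=\widetilde Q-Q_H .$$

**Algorithm 1** Selection of the number of bins

1. Compute $\widetilde Q$ from (2), and compute $d_H$ for every $H\in\mathcal I$.
2. Set $\lambda=n^{-25/16}$.
3. Draw $\widehat H\in\mathcal I$ with probabilities $p_H\propto\exp(-d_H^2/\lambda)$.

**Theorem 2** The selector of Algorithm 1 satisfies $\sup_{\mathcal P}\operatorname{Reg}(\widehat S_{\widehat H})\lesssim n^{-31/20}$.

The proof is in Appendix B. The algorithm uses neither $L$ nor $v$. The main difficulty is that the same data select $H$ and estimate $S$. The selected correction $d_{\widehat H}$ has size up to $n^{-3/4}$, and it could correlate with the sampling error of size $n^{-1/2}$. The Cauchy–Schwarz inequality bounds this effect only by $n^{-5/4}$. Randomization makes the expected correction a smooth function of the data, which lets us show that the effect is $o(n^{-31/20})$.

## 5 CONCLUSION

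Under Assumptions 1–3, choosing the number of bins from the data improves the exponent of the worst-case regret from $4/3$ to $31/20$, and no further. Correcting the within-bin variances and using $\lceil n^{2/5}\rceil$ bins achieves $8/5$ without any selection.

These results are asymptotic and concern the worst case. The least favorable models depend on $n$ and have small indices, as in input screening. Theorem 1 applies to the bootstrap rule of Zhang and Chen (2025), but we have not determined the exact regret of that rule. The factor $\sqrt{\log n}$ between Theorems 1 and 2 also remains open.

## A PROOFS IN SECTION 3

### A.1 Preliminary Estimates

We use Burkholder's (1973) inequality in the following form: for martingale differences $\xi_k$ and $q\ge2$,
$$\Big\|\sum_k\xi_k\Big\|_q\le C_q\Big(\sum_k\|\xi_k\|_q^2\Big)^{1/2}. \tag{6}$$
Let $\mathcal F=\sigma(Z_1,\dots,Z_{n-1})$. Suppose that $F$ is a symmetric function of the data and that $F-\Delta$ is $\mathcal F$-measurable. Each Doob martingale difference of $F$ then has $L^q$ norm at most $2\|\Delta\|_q$, so
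$$\|F-\mathbb EF\|_q\lesssim\sqrt n\,\|\Delta\|_q. \tag{7}$$

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability at most $C_an^{-a}$ for every $a>0$, uniformly over the laws considered. If $\|\xi\|_q\lesssim r$ for every $q$, then $|\xi|\le n^cr$ w.o.p. for each fixed $c>0$. By a union bound, this holds simultaneously for $O(n)$ such variables.

Put $t_H=\|m-m_H\|_\infty$ and
$$\psi(X,Y)=\frac{(1-S)(Y-\mu)^2-\varepsilon^2}{V},\qquad \bar\psi=\frac1n\sum_{i=1}^n\psi(Z_i),\qquad \varphi(x)=\mathbb E(\psi\varepsilon\mid X=x).$$
The function $\psi$ is bounded and has mean zero.

**Lemma 1** For $H\in\mathcal I$, we have $\|\varphi-\varphi_H\|_\infty\lesssim t_H$ and
$$\frac Hn+e_H^2\lesssim|b_H|+n^{-2/3},\qquad t_H\lesssim|b_H|^{1/3}+n^{-1/4},\qquad t_He_H\lesssim|b_H|^{5/6}+n^{-5/8}.$$

*Proof.* We have $e_H\le t_H\le L/(2H)$. In a bin where the supremum $t_H$ is reached, $|m-m_H|\ge t_H/2$ on an interval of length $t_H/(2L)$. Hence $t_H^3\le8Le_H^2$.

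If one of the two terms in (3) is at least twice the other, then $H/n+e_H^2\lesssim|b_H|$, and the three displayed bounds follow. Otherwise $e_H^2\asymp H/n$. In that case $H\lesssim n^{1/3}$,
$$t_H\lesssim\min\{H^{-1},(H/n)^{1/3}\}\le n^{-1/4},\qquad t_He_H\lesssim\min\{(nH)^{-1/2},(H/n)^{5/6}\}\le n^{-5/8}.$$

Finally,
$$V\varphi(x)=2(1-S)\{m(x)-\mu\}\,\mathbb E(\varepsilon^2\mid X=x)-S\,\mathbb E(\varepsilon^3\mid X=x),$$
and both conditional moments are bounded and Lipschitz. The continuous function $m$ oscillates by at most $2t_H$ on each bin, so $\|m-\mu\|_\infty\le2Ht_H$. Also $S\lesssim\|m-\mu\|_\infty$. The oscillation of $\varphi$ on a bin is therefore $O(t_H+\|m-\mu\|_\infty/H)=O(t_H)$. □

**Lemma 2** Let $q\ge2$ and $H\in\mathcal I$.

(i) With $F_H=Q_H-n^{-1}\sum_i\{Y_i-m_H(X_i)\}^2$,
$$\|F_H-\mathbb EF_H\|_q\lesssim\sqrt H/n,\qquad \Big\|\widetilde Q-n^{-1}\sum_i\varepsilon_i^2\Big\|_q\lesssim\tau.$$

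(ii) We have $\mathbb Ed_H^2=b_H^2+O(\tau|b_H|+\tau^2)$ and $\|d_H-b_H\|_q\lesssim n^{-1/2}(|b_H|^{1/3}+n^{-1/4})$.

(iii) There is a variable $\Delta_H=O(1/n)$ such that $d_H-\Delta_H$ is $\mathcal F$-measurable and, with $\Gamma_H=\mathbb E\{\psi(Z_n)\Delta_H\mid\mathcal F\}$,
$$\|\Delta_H\|_q\lesssim n^{-1}(|b_H|^{1/3}+n^{-1/4}),\qquad \|\Gamma_H\|_q\lesssim n^{-1}(|b_H|^{5/6}+n^{-5/8}).$$

*Proof.* Among the first $n-1$ observations, let $N_k$ be the count in $B_k$. Let $\eta_k$ be the average of $Y_i-m_H(X_i)$ in that bin, with $\eta_k=0$ if the bin is empty. Given the bin labels of these observations, the $\eta_k$ are independent and centered. Binomial moment bounds and (6) give
$$\|(N_k+1)^{-1}\|_q\lesssim H/n,\qquad \|N_k-n/H\|_q\lesssim\sqrt{n/H},\qquad \|\eta_k\|_q\lesssim\sqrt{H/n}. \tag{8}$$
Regard $N$ and $\eta$ as step functions on $[0,1]$, and put $\widehat m=m_H+\eta$.

Adding $Z_n$ to the sample increases the within-bin sum of squares by
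$$U_H=\frac{N}{N+1}(Y_n-\widehat m)^2,$$
where the step functions are evaluated at $X_n$. Let $\widetilde U$ be the corresponding increase of the sum $n\widetilde Q$. It is bounded. For $K$ bins, all $N_k\ge2$ outside an event of probability $O(e^{-\sqrt n})$ that depends only on the labels. That event contributes negligibly to every bound below. Off it, direct calculation gives
$$\widetilde U=(Y_n-\widehat m)^2-s^2/N,$$
where $s_k^2$ is the unbiased sample variance of the $N_k$ outputs in $B_k$.

(i) By (8),
$$\|U_H-\{Y_n-m_H(X_n)\}^2\|_q\lesssim\sqrt{H/n},\qquad \|\widetilde U-\{Y_n-m_K(X_n)\}^2\|_q\lesssim\sqrt{K/n}. \tag{9}$$
Moreover,
$$|\{Y-m_H(X)\}^2-\varepsilon^2|\le4|m(X)-m_H(X)|. \tag{10}$$
The first claim follows from (7) and (9). Since $t_K\lesssim\sqrt{K/n}$, we also have $\|\widetilde U-\varepsilon_n^2\|_q\lesssim\sqrt{K/n}$. The second claim follows from (7), the relation $\sqrt K/n\asymp\tau$, and
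$$\mathbb E\widetilde Q=(\sigma^2+e_K^2)\{1-(1-1/K)^{n-1}\}=\sigma^2+O(\tau).$$

(ii) Part (i), (6), and (10) give $\mathbb Ed_H=b_H+O(\tau)$ and
$$\|d_H-b_H\|_q\lesssim\tau+\sqrt H/n+n^{-1/2}\|m-m_H\|_q.$$
For $q=2$, Lemma 1 yields $\mathbb E(d_H-b_H)^2\lesssim\tau^2+|b_H|/n$, which proves the first claim. For the second, bound the last norm by $t_H$ and use Lemma 1 and $|b_H|\le1$.

(iii) Take $\Delta_H=(\widetilde U-U_H)/n$. Its norm is bounded by (9), (10), and Lemma 1.

To bound $\Gamma_H$, let $\varphi_k$ be the average of $\varphi$ on $B_k$ and write
$$\int\varphi(\widehat m-m)=\int(\varphi-\varphi_H)(m_H-m)+\frac1n\sum_k\varphi_k\Big(\frac nH-N_k\Big)\eta_k+\frac1n\sum_{i<n}\varphi_H(X_i)\{Y_i-m_H(X_i)\}.$$
The first term is $O(t_He_H)$ by Lemma 1. The second has $L^q$ norm $O(\sqrt H/n)$ by (6) and (8). The third differs from
$$T_0=n^{-1}\sum_{i<n}\varphi(X_i)\varepsilon_i$$
by $n^{-1}$ times a sum of independent centered variables of size $O(t_H)$. Thus
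$$\Big\|\int\varphi(\widehat m-m)-T_0\Big\|_q\lesssim t_He_H+\sqrt H/n+t_H/\sqrt n. \tag{11}$$
Expand $(Y_n-\widehat m)^2=\varepsilon_n^2-2\varepsilon_n(\widehat m-m)+(\widehat m-m)^2$. By (8), (11), and Lemma 1,
$$\big\|\mathbb E\{\psi(Z_n)(U_H-\varepsilon_n^2)\mid\mathcal F\}+2T_0\big\|_q\lesssim t_He_H+\frac Hn+\frac{t_H}{\sqrt n}\lesssim|b_H|^{5/6}+n^{-5/8}. \tag{12}$$
The last step uses $n^{-1/2}|b_H|^{1/3}\le|b_H|^{5/6}+n^{-5/6}$.

For $K$ bins, with $\psi_0(x)=\mathbb E(\psi\mid X=x)$, the same expansion gives
$$\mathbb E\{\psi(Z_n)(\widetilde U-\varepsilon_n^2)\mid\mathcal F\}=-2\int\varphi(\widehat m-m)+\int\psi_0(m_K-m)^2+\sum_k\int_{B_k}\psi_0\Big\{\eta_k^2-\frac{s_k^2}{N_k}+2\eta_k(m_K-m)\Big\}.$$
By (11), the first term is within $O(\tau)$ of $-2T_0$ in $L^q$. The second is $O(K^{-2})=O(\tau)$. Given the labels, the summands of the third are independent and centered, and by (8) each has $L^q$ norm $O(1/n)$. Their sum therefore has norm $O(\sqrt K/n)=O(\tau)$. Combining this with (12), the terms $T_0$ cancel and the bound on $\Gamma_H$ follows. □

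### A.2 Proof of Proposition 1

*Proof.* Let $\widehat H$ be any selector and put $D=d_{\widehat H}$. We have $\|\widehat V-V\|_q\lesssim n^{-1/2}$, so $|\widehat V-V|\le n^{-1/3}$ w.o.p. On this event, $\widehat S_{\widehat H}=\widetilde S+D/\widehat V$ and
$$\widetilde S-S=\frac{V\bar\psi+r}{\widehat V},\qquad r=\frac1n\sum_i\varepsilon_i^2-\widetilde Q-(1-S)(\bar Y-\mu)^2.$$
Lemma 2(i) gives $\|r\|_2\lesssim\tau$. Hence
$$(\widetilde S-S)/\widehat V=\bar\psi/V+O\big(|r|+|\bar\psi||\widehat V-V|\big),$$
and the remainder has $L^2$ norm $O(\tau)$. Expanding the square, and using boundedness off the event, we obtain
$$\operatorname{MSE}(\widehat S_{\widehat H})-\operatorname{MSE}(\widetilde S)=\{1+O(n^{-1/3})\}\frac{\mathbb ED^2}{V^2}+\frac2V\mathbb E(\bar\psi D)+O(\tau\|D\|_2+n^{-2}). \tag{13}$$

For a fixed $H$, symmetry and Lemma 2(iii) give
$$|\mathbb E(\bar\psi d_H)|=|\mathbb E\Gamma_H|\lesssim n^{-1}|b_H|^{5/6}+n^{-13/8}\lesssim\tau|b_H|+\tau^2.$$
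For the last step, consider separately $|b_H|\ge n^{-6/5}$ and $|b_H|<n^{-6/5}$. Substituting this bound and Lemma 2(ii) into (13) completes the proof. □

### A.3 Proof of Proposition 2

*Proof.* We separate $e_H^2$ into a smooth function of $H$ and a square-summable remainder. Extend $m$ to an even function of period 2, and let $\langle\cdot\rangle$ denote the average over a period. Put $\rho_r(x)=\{m(x+r)-m(x)\}^2$ and $\omega(r)=\langle\rho_r\rangle$. Writing each within-bin variance as an integral over pairs gives
$$e_H^2=H\int_0^{1/H}\big\langle\mathbf 1\{\operatorname{frac}(Hx)<1-Hr\}\,\rho_r(x)\big\rangle\,dr. \tag{14}$$

For real $u\ge1$, define
$$\Phi(u)=u\int_0^{1/u}(1-ur)\,\omega(r)\,dr\le L^2/u^2.$$
The triangle inequality gives $\omega(2r)\le4\omega(r)$, so
$$\int_0^{1/u}\omega\le8\int_0^{1/(2u)}\omega\le16\,\Phi(u)/u. \tag{15}$$
Since $\Phi'(y)=\int_0^{1/y}(1-2yr)\omega(r)\,dr$, it follows that $|\Phi'(y)|\le16\Phi(u)/u$ for all $y\ge u$.

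Put $\widehat\rho_r(j)=\langle\rho_r(x)e^{-2\pi ijx}\rangle$ for integer $j$. Since $|\rho_r'|\le4L\sqrt{\rho_r}$ almost everywhere, Bessel's inequality gives $\sum_j|j\widehat\rho_r(j)|^2\le L^2\omega(r)$. The indicator in (14) has mean $1-Hr$. Its other Fourier coefficients lie at the frequencies $lH$, $l\ne0$, and have modulus at most $1/(\pi|l|)$. Hence, for integers $H\ge u$,
$$|e_H^2-\Phi(H)|\le\int_0^{1/u}\sum_{l\ne0}\frac{|lH\,\widehat\rho_r(lH)|}{\pi l^2}\,dr.$$
Minkowski's inequality, the Cauchy–Schwarz inequality, and (15) now give
$$\sum_{H\ge u}\{e_H^2-\Phi(H)\}^2\lesssim\Big(\int_0^{1/u}\sqrt{\omega}\Big)^2\lesssim\frac{\Phi(u)}{u^2}. \tag{16}$$

Let $u$ be the smallest number in $[n^{1/4},\infty)$ with $\Phi(u)\le\sigma^2u/n$. Then $u\lesssim n^{1/3}$. Either equality holds or $u=n^{1/4}$, so $|\Phi(u)-\sigma^2u/n|\le n^{-3/4}$.

The right side of (16) is at most $n^{-5/4}$. Some integer $H\in[u,u+n^{1/4}+1]$ therefore satisfies $|e_H^2-\Phi(H)|\lesssim n^{-3/4}$. The derivative bound gives $|\Phi(H)-\Phi(u)|\le16(H-u)/n\lesssim n^{-3/4}$. Thus $|\sigma^2H/n-e_H^2|\lesssim n^{-3/4}$. Since $H\lesssim n^{1/3}$, (3) gives $b_H=\sigma^2H/n-e_H^2+O(1/n)$, and the result follows. □

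### A.4 Proof of Corollary 1

*Proof.* The function $x\mapsto(1-Cn^{-1/3})x^2/V^2-C\tau x$ is increasing beyond a constant multiple of $\tau$, and it is $O(\tau^2)$ before that point. Also $n^{-1/3}b_*^2\lesssim\tau^2$ by Proposition 2. Minimizing in Proposition 1 therefore gives (4). In turn, (4) gives
$$\operatorname{Reg}(\widetilde S)\le-b_*^2/V^2+C(\tau b_*+\tau^2)\lesssim\tau^2.$$

For $H=\lceil n^{1/3}\rceil$, we have $|b_H|\lesssim n^{-2/3}$, so the regret is $O(n^{-4/3})$. Conversely, fix any $H\in\mathcal I$. Under $P_0$, we have $b_H\ge H/(2n)$. Under $P_m$ with $m(x)=c(x-1/2)$ and $c=\min(L,1-v)$, we have $b_H\le H/n-c^2/(24H^2)$. Under one of these two laws, $|b_H|\gtrsim H/n+H^{-2}\gtrsim n^{-2/3}$. Propositions 1 and 2 and (4) then give regret $\gtrsim n^{-4/3}$. □

### A.5 Proof of Proposition 3

*Proof.* **The wave.** For a small constant $c_0>0$, put
$$J=\lfloor c_0n^{1/4}\sqrt{\log n}\rfloor+\tfrac12,\qquad W=\frac J{\log n},\qquad w(x)=\frac{(1-2x)_+}{\sqrt{x+1/W}}.$$
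The function $w$ is nonincreasing, $w(0)^2=W$, and $\Lambda:=\int_0^1w^2\sim\frac14\log n$. Define $A>0$ and $g$ by
$$A^2\Lambda\Big(1-\frac4{\pi^2}\Big)=\frac Jn,\qquad g(x)=\sqrt2\,A\,w(x)\sin\Big(\pi Jx+\frac\pi4\Big). \tag{17}$$
Then $A^2\asymp W/n\asymp n^{-3/4}(\log n)^{-1/2}$. The Lipschitz constant of $g$ is at most $CAJ\sqrt W\le C'c_0^2$, where $C$ and $C'$ are absolute constants. Fix $c_0$ so that this is at most $L/2$. Then $\|g\|_\infty\lesssim1/J$.

For a nonnegative nonincreasing function $u$ and $y>0$, the second mean value theorem gives $|\int_a^bu(x)\sin(yx+\phi)\,dx|\le2u(a)/y$. Since $g^2=A^2w^2(1+\sin2\pi Jx)$, it follows that
$$\Big|\int g\Big|\lesssim J^{-2}=o(n^{-1/2}),\qquad \|g\|_2^2=A^2\{\Lambda+o(1)\}.$$
Applying the same bound in each bin gives, for $H\le2J/3$,
$$\|g_H\|_2^2\le\frac{8A^2H}{\pi^2J^2}(W+H\Lambda)\le\frac4{\pi^2}A^2\Lambda. \tag{18}$$

**Bin numbers near $J$.** Let $2J/3\le H\le2J$. Put $j=H-J$, $x_k=(k-\frac12)/H$, and
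$$\zeta(H)=\Big\{\frac{\sin(\pi J/(2H))}{\pi J/(2H)}\Big\}^2.$$
On this range, $\zeta$ is increasing and bounded away from zero, and $\zeta(J)=4/\pi^2$.

The average of the sine in (17) over $B_k$ is $\sqrt{\zeta(H)}$ times its value at $x_k$. Replacing $w$ by $w(x_k)$ on $B_k$ changes the squared bin average of $g$ by at most $4A^2$ times the oscillation of $w^2$ on $B_k$. The total change in $\|g_H\|_2^2$ is thus at most $4A^2W/H=o(A^2)$. Also $H^{-1}\sum_kw(x_k)^2=\Lambda+o(1)$ and $\sin(2\pi Jx_k)=\sin(2\pi jx_k)$. Hence, uniformly in this range,
$$\|g_H\|_2^2=A^2\{\zeta(H)(\Lambda+I_H)+o(1)\},\qquad I_H=\frac1H\sum_{k=1}^Hw(x_k)^2\sin(2\pi jx_k). \tag{19}$$

Put $\theta=\pi j/H$, so that $0<|\theta|\le\pi/2$. Summation by parts, with $\sum_{l\le k}\sin((2l-1)\theta)=\sin^2(k\theta)/\sin\theta$, gives
$$I_H=\frac1{H\sin\theta}\sum_{k=1}^H\{w(x_k)^2-w(x_{k+1})^2\}\sin^2(k\theta).$$
Every summand is nonnegative, so $I_H$ has the sign of $j$.

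Suppose that $|j|\le W$, so that $H/|j|\ge\frac23\log n$. There are $\asymp H/|j|$ indices with $H/(16|j|)\le k\le H/(8|j|)$. For each of them, $\sin^2(k\theta)\ge\sin^2(\pi/16)$ and $x_{k+1}\le1/(6|j|)\le1/3$. On $[0,x_{k+1}]$,
$$-(w^2)'(x)\ge\frac{(1-2x)^2}{(x+1/W)^2}\gtrsim j^2.$$
Each such summand is therefore $\gtrsim j^2/H$. Since $H|\sin\theta|\le\pi|j|$, we conclude that $|I_H|\gtrsim1$ whenever $|j|\le W$.

**The gap.** For $z\in[0.9,1.1]$, put $\ell(z)=J/n+4zA^2\Lambda/\pi^2$. We claim that
$$\operatorname{sign}(H-J)\,\{\nu_H(\sqrt z\,g)-\ell(z)\}\gtrsim A^2\qquad\text{for all }H\ge2. \tag{20}$$
For $H<2J/3$, the expression in braces is at most $-J/(3n)$ by (18). For $H>2J$, it is at least $(J/n)\{1-4.4/(\pi^2-4)\}\ge J/(5n)$ by (17). In the remaining range, (19) shows that it equals
$$\frac jn+zA^2\Lambda\{\zeta(H)-\zeta(J)\}+zA^2\zeta(H)I_H+o(A^2). \tag{21}$$
The first three terms all have the sign of $j$. The first has modulus $\gtrsim A^2$ if $|j|>W$, and the third does if $|j|\le W$. This proves (20).

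For $j=\pm1/2$, the bound $w(x)^2\le1/x$ gives $|I_H|\le\pi$, so (21) is $O(A^2)$. Consider the interval with endpoints $\max_{2\le H<J}\nu_H(\sqrt zg)$ and $\min_{H>J}\nu_H(\sqrt zg)$. It has half-length $\gamma(z)\asymp A^2$ and midpoint $c(z)=\ell(z)+O(A^2)$.

**Centering.** The midpoint is continuous in $z$, and
$$z\|g\|_2^2+\delta/2-c(z)=(z-1)J/n+O(A^2).$$
Since $A^2=o(J/n)$, the left side changes sign on $[0.9,1.1]$. Choose a zero $z$, and set $m^\circ=\sqrt z\,g$ and $\gamma=\gamma(z)$. □

### A.6 Proofs of Theorem 1 and Proposition 4

*Proof of Theorem 1.* **The perturbation.** Divide $[1/2,1]$ into $K$ equal cells and put $\alpha=\min\{1,L/(4\pi)\}$. For $\xi\in\{-1,1\}^K$, let
$$h_\xi(x)=\xi_k\,(\alpha/K)\sin(4\pi Kx)$$
on the $k$th cell, and let $h_\xi=0$ on $[0,1/2]$. This function is $L$-Lipschitz and integrates to zero on each cell. Its squared norm is $\delta:=\alpha^2/(4K^2)\asymp\tau$. Its integral over any interval is $O(\tau)$, so $\|(h_\xi)_H\|_\infty\lesssim H\tau$.

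Take $m^\circ$ from Proposition 3 with this $\delta$. The laws $P^\circ=P_{m^\circ}$ and $P^\xi=P_{m^\circ+h_\xi}$ belong to $\mathcal P$. Because $m^\circ h_\xi=0$, the likelihood ratio of the sample is $\prod_i\{1+Y_ih_\xi(X_i)\}$. The average of this ratio over uniform $\xi$ has second moment under $P^\circ$ equal to
$$\mathbb E_{\xi,\xi'}\Big(1+\frac\delta K\sum_k\xi_k\xi_k'\Big)^n\le\cosh(n\delta/K)^K\le\exp\Big(\frac{n^2\delta^2}{2K}\Big)\le e^{1/32}.$$
The total variation distance between the two sample distributions is thus at most $\frac12(e^{1/32}-1)^{1/2}<0.1$. Every event $\mathcal A$ consequently satisfies
$$P^\circ(\mathcal A)+\mathbb E_\xi P^\xi(\mathcal A^c)\ge0.9. \tag{22}$$

**Locating the estimates.** Let $m$ be $m^\circ$ or $m^\circ+h_\xi$. Since $Y^2=1$ and $|\mu|\le n^{-1/2}$, we have
$$S=\|m\|_2^2+O(1/n),\qquad |\widehat S_H-(1-Q_H)|\le\bar Y^2,\qquad \|\bar Y^2\|_q\lesssim1/n.$$
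By (3), $1-\mathbb EQ_H=a_H+(1-a_H)\|m_H\|_2^2$. Moreover, $|\{Y-m_H(X)\}^2-1|\le3|m_H(X)|$. Bernstein's inequality and Lemma 2(i) therefore give
$$\big\|\widehat S_H-a_H-(1-a_H)\|m_H\|_2^2\big\|_q\lesssim\sqrt H/n+\|m\|_2/\sqrt n. \tag{23}$$

For $H\le n^{1/3}$, the right side is $O(n^{-5/6})$ and the centering equals $\nu_H(m)+O(1/n)$. In the same range,
$$|\nu_H(m)-\nu_H(m^\circ)|\lesssim\|m^\circ\|_2H\tau+H^2\tau^2=o(\tau),$$
because $\|m^\circ\|_2\asymp n^{-3/8}(\log n)^{1/4}$. For $H>n^{1/3}$, the centering in (23) is at least $H/(2n)$ and the right side is $O(n^{-1/6}H/n)$.

Consequently, there is a deterministic sequence $r_n=o(\tau)$ such that w.o.p.
$$\max_{2\le H\le n^{1/3}}|\widehat S_H-\nu_H(m^\circ)|\le r_n,\qquad \min_{H\in\mathcal I,\ H>n^{1/3}}\widehat S_H\ge\tfrac14n^{-2/3}.$$
The last quantity exceeds both endpoints in (5). Those endpoints are attained at values $H\lesssim J$, since $\nu_H\ge H/n$.

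**The cost of choosing a side.** Under $P^\circ$, we have $S=\|m^\circ\|_2^2+O(1/n)$. By (5), w.o.p. every $H<J$ has absolute error at least $\gamma-\delta/2-o(\tau)$, and every $H>J$ has absolute error at least $\gamma+\delta/2-o(\tau)$. One fixed $H<J$ has absolute error at most $\gamma-\delta/2+o(\tau)$. Thus
$$\operatorname{Reg}_{P^\circ}(\widehat S_{\widehat H})\ge2\gamma\delta\,P^\circ(\widehat H>J)-o(\gamma\tau).$$
Under $P^\xi$, we have $S=\|m^\circ\|_2^2+\delta+O(1/n)$, and the two sides exchange roles. Uniformly in $\xi$,
$$\operatorname{Reg}_{P^\xi}(\widehat S_{\widehat H})\ge2\gamma\delta\,P^\xi(\widehat H<J)-o(\gamma\tau).$$
By (22), one of these regrets is at least $\{0.9-o(1)\}\gamma\delta\asymp n^{-31/20}(\log n)^{-1/2}$. □

To cover selectors that also observe the second input, replace $X'$ in the model by $\operatorname{frac}(RX'+\vartheta_{\lceil RX'\rceil})$, where $R$ is an integer and $\vartheta\in[0,1]^R$. Every $\vartheta$ gives the same law of $(X,Y)$. Now draw $\vartheta$ uniformly. Unless two observations share a value of $\lceil RX'\rceil$, which has probability at most $n^2/R$, the pairs $(X_i,Y_i)$ given the $X_i'$ form an independent sample from $P_m$. The second input then acts only as auxiliary randomness, and letting $R\to\infty$ gives the same bound.

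*Proof of Proposition 4.* The derivations of (22) and (23) remain valid with $m^\circ$ replaced by zero. The index is $0$ under $P_0$ and $\delta$ under $P_{h_\xi}$. Applying (22) to $\{T>\delta/2\}$ shows that $\operatorname{MSE}(T)\gtrsim\delta^2$ under one of these laws.

Under $P_0$, (23) gives $\operatorname{MSE}(\widehat S_2)\lesssim n^{-2}$. Under $P_{h_\xi}$, take $H=\lceil n\delta\rceil\asymp n^{1/5}$. Then $\nu_H(h_\xi)=\delta+O(1/n)$, and (23) gives $\operatorname{MSE}(\widehat S_H)\lesssim n^{-9/5}$. □

## B PROOF IN SECTION 4

*Proof of Theorem 2.* Put $D=d_{\widehat H}$. The weights satisfy
$$\sum_Hp_Hd_H^2=-\lambda\log\sum_He^{-d_H^2/\lambda}-\lambda\sum_Hp_H\log p_H\le\min_Hd_H^2+\lambda\log n.$$
Lemma 2(ii) and Proposition 2 then give
$$\mathbb ED^2\le b_*^2+O(n^{-31/20})\lesssim n^{-3/2}.$$
By (13) and (4), it remains to prove that $|\mathbb E(\bar\psi D)|\lesssim n^{-31/20}$.

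For a nonempty $G\subseteq\mathcal I$, define
$$M_G(y)=\frac{\sum_{H\in G}y_H\,e^{-y_H^2/\lambda}}{\sum_{H\in G}e^{-y_H^2/\lambda}}.$$
Write $d$, $\Delta$, and $\Gamma$ for the vectors with entries $d_H$, $\Delta_H$, and $\Gamma_H$. By symmetry, $\mathbb E(\bar\psi D)=\mathbb E\{\psi(Z_n)M_{\mathcal I}(d)\}$.

**Discarding large biases.** Put $\kappa=1/400$, $\beta=n^{-3/4+\kappa}$, and $G=\{H\in\mathcal I:|b_H|\le\beta\}$. This set is deterministic, and it is nonempty by Proposition 2. By Lemma 2(ii), w.o.p. and simultaneously for all $H$,
$$|d_H-b_H|\le n^{\kappa/2-1/2}(|b_H|^{1/3}+n^{-1/4})\le2n^{-\kappa/6}\max(|b_H|,\beta).$$
Together with Lemma 2(iii), this shows that w.o.p.
$$\min_{H\in G}|d_H|\le\beta/4,\qquad \max_{H\in G}|d_H|\le2\beta,\qquad \min_{H\notin G}|d_H|\ge\beta/2,$$
$$\max_{H\in G}|\Delta_H|\le n^{-5/4+\kappa},\qquad \max_{H\in G}|\Gamma_H|\le n^{-13/8+\kappa}.$$
On this event, the total weight outside $G$ is at most $n\exp\{-3\beta^2/(16\lambda)\}$. Since $\beta^2/\lambda\ge n^{1/16}$, we have $M_{\mathcal I}(d)=M_G(d)+O(n^{-2})$.

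**Derivative bounds.** Consider $M_G$ on the cube $[-3\beta,3\beta]^G$, and take a direction $u$ with $\|u\|_\infty\le1$. The exponents $-y_H^2/\lambda$ have first derivatives $O(\beta/\lambda)$ and second derivatives $O(1/\lambda)$ in this direction. Because $\beta^2\ge\lambda$, the first and second derivatives of the normalized weight vector have $\ell^1$ norms $O(\beta/\lambda)$ and $O(\beta^2/\lambda^2)$. Hence, with constants that do not depend on $|G|$,
$$|\partial_uM_G|\lesssim\beta^2/\lambda,\qquad |\partial_u^2M_G|\lesssim\beta^3/\lambda^2. \tag{24}$$

**Removing one observation.** Put $d^0=d-\Delta$ and $\chi=\mathbf 1\{\max_{H\in G}|d^0_H|\le3\beta\}$. Both are $\mathcal F$-measurable, and $\chi=1$ on the event above. By Taylor's theorem and (24), w.o.p.
$$M_{\mathcal I}(d)=\chi\,M_G(d^0)+\chi\,\nabla M_G(d^0)\cdot\Delta+O\big(\beta^3\lambda^{-2}n^{-5/2+2\kappa}+n^{-2}\big).$$
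All terms are bounded by a fixed power of $n$ everywhere, so the exceptional event is negligible in expectations.

Multiply by $\psi(Z_n)$ and take expectations. The first term contributes zero, because $\psi(Z_n)$ is centered and independent of $\mathcal F$. The second contributes $\mathbb E\{\chi\,\nabla M_G(d^0)\cdot\Gamma\}$. By (24),
$$|\mathbb E(\bar\psi D)|\lesssim\frac{\beta^2}{\lambda}\,n^{-13/8+\kappa}+\frac{\beta^3}{\lambda^2}\,n^{-5/2+2\kappa}=n^{-25/16+3\kappa}+n^{-13/8+5\kappa}=o(n^{-31/20}).\qquad\square$$
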